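\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\exampleend}{\hfill$\triangle$}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\im}{\mathrm{Im}}

\title{\LARGE \bf
A Short Proof of the High-Pass Theorem for Linear Networks\\ with Prescribed Functional Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A stable linear stochastic system with given positive definite noise and steady-state covariances is determined by a skew-symmetric matrix $S$. Casti et al.\ showed that scaling a nonzero $S$ to infinity brings the trace of the power spectral density below its value for $S=0$ on a band of low frequencies, and drives it to zero at each fixed frequency if $S$ is invertible. We obtain both claims from one inequality, proved in a few lines from the fact that a bounded rational function has a limit at infinity. The same fact gives their eigenvalue asymptotics for large $S$, without the assumption of simple eigenvalues.
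\end{abstract}

\section{Introduction}

In linear models of resting-state brain activity, the state matrix $A$ describes directed influences among regions (effective connectivity), while the steady-state covariance $\Sigma$ describes their correlations (functional connectivity). Many state matrices produce the same covariance, and a skew-symmetric matrix $S$ distinguishes among them.

Casti, Baggio, Benozzo, Zampieri, Bertoldo, and Chiuso \cite{casti} studied this freedom in four theorems, which concern the parametrization itself, the eigenvalues of $A$, its numerical abscissa, and the power spectral density. The last one, \cite[Thm.~4]{casti}, says that a large $S$ removes power from low frequencies. It has the longest proof, and we regard it as the main theorem, although \cite{casti} does not single one out.

The proof in \cite{casti} expands the inverse of the spectral density and treats the two claims of the theorem separately. The first is handled by matrix monotonicity and a comparison of eigenvalues. The second uses four auxiliary constants and a chain of matrix inequalities, needed to control an indefinite cross term. We know of no other proof of the complete statement.

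\noindent \textbf{Contribution.} We fix positive definite noise and state covariances and let $S=\alpha\bar S$, with $\bar S\neq0$ and $\alpha\to\infty$. Our proof of the high-pass theorem consists of Lemma~\ref{lem} and the proof of Theorem~\ref{thm:main}, which can be read independently of the rest. It takes the limit in the transfer matrix before making any comparison. As a result, (i) no cross term arises, (ii) one inequality gives both claims, and (iii) the existence of the limiting density for singular $\bar S$, left implicit in \cite{casti}, is proved as well.

We also prove the other three theorems, with the numbering of \cite{casti}. For the eigenvalues, Lemma~\ref{lem} replaces the analytic perturbation theory used there and allows multiple eigenvalues. The parametrization and the bounds on the numerical abscissa already have short standard proofs. We include them for completeness, with a correction for $\alpha<0$, and claim no simplification for them.

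\noindent \textbf{Related work.} Skew-symmetric parametrizations of linear drifts with a given stationary law appear in \cite{hwang93,kwon,lelievre}. At zero frequency, the spectral density is the asymptotic variance of a time average, and its reduction by a nonreversible drift is established by spectral theory in \cite{hwang15,duncan}. Our normalization by the symmetric part, and the role of the kernel of the skew-symmetric part, are both found in \cite{duncan}. Using a variational formula, Dechant \cite{dechant} showed that the density at any frequency is at most the zero-frequency density of the reversible system with the same steady state. Inequality \eqref{eq:main} below is a strict version of this bound for the trace, in the linear case and at $\alpha=\infty$.

The content of Lemma~\ref{lem} is not new: limits of resolvents at large coupling are known in far greater generality, see, e.g., \cite{koke}. Its proof combines two familiar devices, namely rationality in the parameter, as in discounted dynamic programming \cite{blackwell}, and division by the large parameter, as in the study of large drifts \cite{berestycki}. Likewise, the formula in Theorem~\ref{thm:eig} is an instance of classical first-order perturbation theory \cite{moro}. What we add is the short derivation of the results of \cite{casti} from these elementary devices.

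\noindent \textbf{Notation.} We write $\imath$ for the imaginary unit, $X^*$ for the conjugate transpose of $X$, and $X^{-*}:=(X^{-1})^*$. The symbols $\succ$, $\succeq$ refer to the usual order on Hermitian matrices, whose extreme eigenvalues are denoted by $\lambda_{\min}$, $\lambda_{\max}$. The Euclidean and operator norms are both written $\|\cdot\|$, and $\|X\|_F^2:=\tr[XX^*]$. Working row by row, one has $\|XY\|_F\le\|X\|_F\|Y\|$. A matrix is Hurwitz stable if its spectrum lies in the open left half-plane.

\section{Preliminaries}

The model under study is
\begin{equation}\label{eq:model}
\dot x(t)=Ax(t)+w(t),
\end{equation}
with $A\in\real^{n\times n}$ Hurwitz stable and $w$ a zero-mean white noise whose covariance $\Sigma_w\succ0$ is fixed throughout. The steady-state covariance $\Sigma$ of $x$ satisfies
\begin{equation}\label{eq:lyap}
A\Sigma+\Sigma A^\top+\Sigma_w=0.
\end{equation}

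The following lemma is our tool for passing to the limit of large $S$.

\begin{lemma}{\em\bfseries(Inverse with a large skew-Hermitian term)}\label{lem}
Let $N,K\in\mathbb{C}^{n\times n}$ satisfy $K^*=-K$ and $N+N^*\succeq 2cI$ for some $c>0$. Then $R_\alpha:=(N-\alpha K)^{-1}$ exists for all $\alpha\in\real$, and $\|R_\alpha\|\le1/c$. Moreover, $R_\infty:=\lim_{\alpha\to\infty}R_\alpha$ exists, and $KR_\infty=0$.
\end{lemma}
\begin{proof}
For every unit vector $x$,
$$
\|(N-\alpha K)x\|\ge\re[x^*(N-\alpha K)x]=\re[x^*Nx]\ge c,
$$
which proves the first assertion. By Cramer's rule, each entry of $R_\alpha$ is a ratio of polynomials in $\alpha$. Since the ratio is bounded, the degree of its numerator is at most that of its denominator, so it has a finite limit. Finally, divide $(N-\alpha K)R_\alpha=I$ by $\alpha$ and let $\alpha\to\infty$.
\end{proof}

\section{Parametrizing state matrices with fixed $\Sigma$}

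Let $\mathcal{A}$, $\mathcal{P}$, and $\mathcal{S}$ be the sets of real $n\times n$ matrices that are, respectively, Hurwitz stable, symmetric positive definite, and skew-symmetric. The next statement is \cite[Thm.~1]{casti}. It is a form of Lyapunov's theorem, and we spell out the classical argument.

\begin{theorem}{\em\bfseries(Stable matrices as pairs $(\Sigma,S)$)}\label{thm:param}
The formula
\begin{equation}\label{eq:param}
A=\left(-\tfrac12\Sigma_w+S\right)\Sigma^{-1}
\end{equation}
defines a bijection $(\Sigma,S)\mapsto A$ from $\mathcal{P}\times\mathcal{S}$ onto $\mathcal{A}$, under which \eqref{eq:lyap} holds.
\end{theorem}
\begin{proof}
For $\Sigma\in\mathcal P$, Equation \eqref{eq:param} means $S=A\Sigma+\frac12\Sigma_w$, and this matrix is skew-symmetric exactly when \eqref{eq:lyap} holds. We must therefore show that \eqref{eq:lyap} has a solution in $\mathcal P$ only if $A\in\mathcal A$, and exactly one in that case.

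If $\Sigma\in\mathcal P$ is a solution and $A^\top v=\lambda v$ with $v\ne0$, then $2\re[\lambda]\,v^*\Sigma v=-v^*\Sigma_wv<0$, so $A\in\mathcal A$. Conversely, let $A\in\mathcal A$. For any $Q$, integrating the derivative of $e^{At}Qe^{A^\top t}$ shows that $X=\int_0^\infty e^{At}Qe^{A^\top t}\mathrm{d}t$ solves $AX+XA^\top=-Q$. The linear map $X\mapsto AX+XA^\top$ on $\real^{n\times n}$ is thus surjective, hence injective. For $Q=\Sigma_w$ the integral lies in $\mathcal P$.
\end{proof}

From now on we fix $\Sigma\in\mathcal P$ and a nonzero $\bar S\in\mathcal S$, and set
\begin{equation}\label{eq:family}
A_\alpha:=\left(-\tfrac12\Sigma_w+\alpha\bar S\right)\Sigma^{-1},\qquad\alpha\in\real.
\end{equation}

\section{Effect of $S$ on the stability of \eqref{eq:model}}

The matrix $A_\alpha$ is similar to $\Sigma^{-1/2}A_\alpha\Sigma^{1/2}=-D+\alpha J$, where
$$
D:=\tfrac12\Sigma^{-1/2}\Sigma_w\Sigma^{-1/2},\qquad J:=\Sigma^{-1/2}\bar S\Sigma^{-1/2}.
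$$
Here $D\in\mathcal P$ and $J\in\mathcal S$. Given an eigenvalue $\mu$ of $J$, we isolate the eigenvalues of $A_\alpha$ that travel with $\alpha\mu$ by evaluating the resolvent at this moving point.

\begin{example}{\em\bfseries(3-dimensional system)}\label{ex}
Take $\Sigma=I$, $\Sigma_w=2I$, and
$$
\bar S=\begin{bmatrix}0&1&0\\-1&0&0\\0&0&0\end{bmatrix}.
$$
The eigenvalues of $A_\alpha=-I+\alpha\bar S$ are $-1+\imath\alpha$, $-1$, and $-1-\imath\alpha$. Those of $(\imath\alpha I-A_\alpha)^{-1}$ are $1$, $(1+\imath\alpha)^{-1}$, and $(1+2\imath\alpha)^{-1}$, and only the first has a nonzero limit.\exampleend
\end{example}

\begin{theorem}{\em\bfseries(Eigenvalue asymptotics for large $S$)}\label{thm:eig}
Let $A_\alpha$ be as in \eqref{eq:family}, and let $\mu$ be an eigenvalue of $J$ of multiplicity $m$. Let the columns of $U\in\mathbb{C}^{n\times m}$ be an orthonormal basis of its eigenspace, and let $d_1,\dots,d_m>0$ be the eigenvalues of $U^*DU$. Then, as $\alpha\to\infty$, $A_\alpha$ has $m$ eigenvalues, counted with multiplicity, of the form
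\begin{equation}\label{eq:eig}
\alpha\mu-d_k+o(1),\qquad k=1,\dots,m.
\end{equation}
As $\mu$ varies, these account for all eigenvalues of $A_\alpha$.
\end{theorem}
\begin{proof}
Since $\mu$ is imaginary, Lemma~\ref{lem} applies to $N=D$ and $K=J-\mu I$. It gives $R_\infty=UX$ for some $X$. As $U^*K=0$, multiplying $(D-\alpha K)R_\alpha=I$ on the left by $U^*$ and taking the limit yields $U^*DUX=U^*$. Hence
$$
R_\infty=U(U^*DU)^{-1}U^*,
$$
whose nonzero eigenvalues are $1/d_1,\dots,1/d_m$. The eigenvalues of $R_\alpha$ are the numbers $1/(\alpha\mu-\lambda)$, with $\lambda$ an eigenvalue of $A_\alpha$. So \eqref{eq:eig} follows from the continuity of the roots of a monic polynomial in its coefficients. The groups belonging to distinct $\mu$ are disjoint for large $\alpha$, and their sizes add up to $n$.
\end{proof}

When $J$ has simple eigenvalues $\mu_i$ with unit eigenvectors $u_i$, the real and imaginary parts of \eqref{eq:eig} give
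$$
\re[\lambda_i]\to-u_i^*Du_i,\qquad\alpha^{-1}\im[\lambda_i]\to\im[\mu_i]
$$
for the suitably ordered eigenvalues $\lambda_i$ of $A_\alpha$. This is \cite[Thm.~2]{casti}.

\section{Effect of $S$ on the excitability of \eqref{eq:model}}

Excitability is measured in \cite{casti} by the numerical abscissa $\omega(A):=\lambda_{\max}((A+A^\top)/2)$. Define the symmetric matrices
\begin{align*}
P&:=-\tfrac14\left(\Sigma_w\Sigma^{-1}+\Sigma^{-1}\Sigma_w\right),\\
M&:=\tfrac12\left(\bar S\Sigma^{-1}-\Sigma^{-1}\bar S\right).
\end{align*}

\begin{theorem}{\em\bfseries(Bounds on the numerical abscissa)}\label{thm:abscissa}
For $A_\alpha$ as in \eqref{eq:family} and every $\alpha\in\real$,
$$
\lambda_{\min}(P)\le\omega(A_\alpha)-\lambda_{\max}(\alpha M)\le\lambda_{\max}(P).
$$
\end{theorem}
\begin{proof}
As in \cite{casti}, we use $(A_\alpha+A_\alpha^\top)/2=P+\alpha M$. Add $\alpha x^*Mx$ to $\lambda_{\min}(P)\le x^*Px\le\lambda_{\max}(P)$ and maximize over unit vectors $x$.
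\end{proof}

For $\alpha\ge0$ we have $\lambda_{\max}(\alpha M)=\alpha\lambda_{\max}(M)$, which gives the form in \cite[Thm.~3]{casti}. That form is stated there for all real $\alpha$, but it needs the sign restriction. Indeed, $\tr[M]=0$, so $\omega(A_\alpha)\ge\tr[P]/n$, whereas $\alpha\lambda_{\max}(M)\to-\infty$ as $\alpha\to-\infty$ whenever $M\ne0$.

\section{$S$ and the power spectrum of \eqref{eq:model}}

We come to the main theorem. For $A=A_\alpha$, the power spectral density of \eqref{eq:model} at frequency $\omega\in\real$ is
$$
\Phi(\imath\omega,\alpha):=(\imath\omega I-A_\alpha)^{-1}\Sigma_w(\imath\omega I-A_\alpha)^{-*}.
$$

\begin{example}{\em\bfseries(3-dimensional system, cont'd)}
In Example~\ref{ex} the matrix $A_\alpha$ is normal, so $\tr[\Phi(\imath\omega,\alpha)]$ equals
$$
\frac{2}{1+\omega^2}+\frac{2}{1+(\omega-\alpha)^2}+\frac{2}{1+(\omega+\alpha)^2}.
$$
As $\alpha$ grows, two of the three peaks move off to infinity. The one that remains comes from the kernel of $\bar S$.\exampleend
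\end{example}

To see that only the kernel contributes in general, we normalize the noise. Let
\begin{gather*}
T:=2\Sigma\Sigma_w^{-1/2},\qquad C:=2\Sigma_w^{-1/2}\Sigma\Sigma_w^{-1/2},\\
K:=2\Sigma_w^{-1/2}\bar S\Sigma_w^{-1/2},
\end{gather*}
and let $\Pi$ be the orthogonal projection onto $\ker K$. Note that $T$ is invertible, $C$ is symmetric, and $K$ is skew-symmetric and nonzero, so that $\Pi\ne I$. Points 1) and 2) below form \cite[Thm.~4]{casti}.

\begin{theorem}{\em\bfseries(High-pass theorem)}\label{thm:main}
Let $A_\alpha$ be as in \eqref{eq:family}, with $\Sigma,\Sigma_w\in\mathcal P$ and $0\ne\bar S\in\mathcal S$. For every $\omega\in\real$, the limit $\Phi(\imath\omega,\infty):=\lim_{\alpha\to\infty}\Phi(\imath\omega,\alpha)$ exists, and
\begin{equation}\label{eq:main}
\tr[\Phi(\imath\omega,\infty)]\le\|T\Pi\|_F^2<\tr[\Phi(0,0)].
\end{equation}
In particular:
\begin{enumerate}
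\item there is $\bar\omega>0$ such that $\tr[\Phi(\imath\omega,0)]>\tr[\Phi(\imath\omega,\infty)]$ whenever $|\omega|\le\bar\omega$;
\item if $\bar S$ has full rank, then $\tr[\Phi(\imath\omega,\alpha)]\to0$ as $\alpha\to\infty$, for each $\omega\in\real$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem} to $N=I+\imath\omega C$ and $K$, with $c=1$. By the definitions,
$$
\imath\omega I-A_\alpha=\Sigma_w^{1/2}(I+\imath\omega C-\alpha K)\,T^{-1},
$$
so $\Phi(\imath\omega,\alpha)=(TR_\alpha)(TR_\alpha)^*$. Thus the limit exists, and $\Phi(0,0)=TT^*$. Since $R_\infty=\Pi R_\infty$ and $\|R_\infty\|\le1$,
$$
\tr[\Phi(\imath\omega,\infty)]=\|T\Pi R_\infty\|_F^2\le\|T\Pi\|_F^2<\|T\|_F^2,
$$
where the last two terms differ by $\|T(I-\Pi)\|_F^2>0$. This proves \eqref{eq:main}. Point 1) follows because the continuous function $\omega\mapsto\tr[\Phi(\imath\omega,0)]$ stays above the constant $\|T\Pi\|_F^2$ near $\omega=0$. Point 2) is the case $\Pi=0$.
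\end{proof}

The middle term of \eqref{eq:main} does not depend on $\omega$. For this reason the proof needs continuity in $\omega$ only at $\alpha=0$, and requires neither continuity of the limit nor uniform convergence. The same formulas also give quantitative information.

\begin{remark}{\em\bfseries(An explicit band)}
From $T=TR_0(I+\imath\omega C)$ we get $\tr[\Phi(\imath\omega,0)]\ge\|T\|_F^2/(1+\omega^2\|C\|^2)$. By \eqref{eq:main}, point 1) therefore holds for every $\bar\omega>0$ with
$$
\bar\omega\,\|C\|\,\|T\Pi\|_F<\|T(I-\Pi)\|_F.
$$
\end{remark}

\begin{remark}{\em\bfseries(Finite values of $\alpha$)}
The proof in \cite{casti} yields two further facts, which we also recover. First, at $\omega=0$ we have $R_\alpha R_\alpha^*=(I+\alpha^2K^\top K)^{-1}\preceq I$, with equality only for $\alpha=0$. Hence $\tr[\Phi(0,\alpha)]<\tr[\Phi(0,0)]$ for all $\alpha\neq0$. This matrix tends to $\Pi$, so the first inequality in \eqref{eq:main} is an equality at $\omega=0$. Second, if $\bar S$ has full rank, then $\alpha R_\alpha=K^{-1}((I+\imath\omega C)R_\alpha-I)$. For $\alpha\ne0$ this gives
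$$
\tr[\Phi(\imath\omega,\alpha)]\le\alpha^{-2}\,\|TK^{-1}\|_F^2\,(2+|\omega|\,\|C\|)^2,
$$
so the decay in point 2) is $O(\alpha^{-2})$, uniformly on bounded frequency bands.
\end{remark}

\section{Concluding remarks}

Both limit theorems of \cite{casti} follow from one observation. Under the hypotheses of Lemma~\ref{lem}, the matrix $(N-\alpha K)^{-1}$ is bounded and rational in $\alpha$, so it converges, and its limit takes values in $\ker K$. Applied to the resolvent of $A_\alpha$ at a fixed point $\imath\omega$, this gives the high-pass theorem. Applied at a moving point $\alpha\mu$, it gives the eigenvalue asymptotics.

The argument relies on a finite state dimension, for rationality, and on $\Sigma_w\succ0$, for boundedness. Networks in which noise enters only some of the nodes are covered neither here nor in \cite{casti}, and are a natural next case to examine.

\end{document}
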